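# Limits of Reusing-Bias Correction by Retraining: Sharp Exponents for Few-Round Black-Box Evaluation under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately an agent can be evaluated on the data that trained it. We consider a linear predictor with $d$ features and Gaussian label noise of known variance, where the reusing bias can be of order $d^{1/2}$ standard errors. The evaluator may rerun the policy learner as a black box. For polynomially many reruns, we determine the minimax error up to logarithmic factors in two settings. For arbitrary learners and any constant number of parallel rounds, it is $d^{3/8}$ once $d^{1/4}$ reruns are allowed. For learners that maximize the predicted performance and a single round, it is $d^{1/3}$, and one rerun attains it. Our main results are the two lower bounds. They cover the bootstrap, sample splitting, and every other one-round resampling method.

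## 1 Introduction

A molecular optimization agent is usually trained against a learned predictor and then scored by the same predictor. Kajino et al. (2022) split the bias of this score into a misspecification bias and a *reusing bias*. For a fixed, sufficiently smooth learner, they showed that the bootstrap reduces the reusing bias from $O(1/N)$ to $O(1/N^2)$. In their experiment, however, the number of features was comparable to the sample size, and the bootstrap recovered only part of the bias.

Our research question is *how much of the reusing bias any method of this kind can remove*. Such methods rerun the learner on modified data, and the reruns are performed in parallel because each is expensive. We therefore measure an evaluator by its number $M$ of reruns and its number $R$ of sequential rounds. We study a least-squares predictor with $d$ features under Gaussian label noise of known variance, and we assume no smoothness of the learner (Section 2).

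We first consider arbitrary learners (Section 3.1). For fixed $R$ and polynomial $M$, the minimax error is $\sqrt{d/M}+d^{3/8}$ up to logarithmic factors. Additional reruns thus stop improving the exponent at $M\approx d^{1/4}$. With polynomially many reruns, a smaller exponent would require $\Omega(\log d/\log\log d)$ rounds.

We then consider optimal learners, which maximize the plug-in performance over a policy class (Section 3.2). For one round and polynomial $M$, the minimax error is $d^{1/3}$ up to logarithmic factors.

Both lower bounds rest on one idea. At each noise level, the learner's output contains either a masked copy of the noise in the data or the best guess of that noise from the noisier levels. The two alternatives look identical to the evaluator but have different true performances. Section 4 gives estimators, assembled from known ingredients, that match the lower bounds.

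**Notation.** We write $|\cdot|$ for the Euclidean norm and $\Lambda:=\log(3dM)$. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

## 2 Problem Setting

Let $m_1,\dots,m_N$ be fixed molecules whose properties $f^\star(m_n)$ are measured with independent Gaussian errors of known variance. A predictor $s\mapsto\langle\phi(s),Y\rangle$ is fitted by least squares on $d\ge2$ features with a full-rank design. After a linear change of features and a choice of units,

$$Y=\beta+\xi,\qquad \xi\sim N(0,I_d),\qquad |\phi(s)|\le 1,$$

where $\beta$ is the coefficient fitted to noiseless labels. The unit is the largest standard error of a single prediction.

A *policy learner* maps a coefficient $y$ to a policy $\pi(y)$, with its random seed held fixed. Only the mean feature of the generated molecule, $v(y):=\mathbb E^{\pi(y)}\phi(S_H)$, matters. We therefore identify a learner with a measurable map $v$ into the unit ball. Up to a factor of two, every such map is realized by a one-step decision process whose molecules form a $1/2$-net of the unit sphere.

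Our objective is to estimate the performance of the policy actually obtained,

$$J:=\langle v(Y),\beta\rangle .$$

This is its true performance when the predictor is well specified. The plug-in estimator is $\langle v(Y),Y\rangle$, and the reusing bias is $\mathbb E\langle v(Y),\xi\rangle$.

**Definition 1 (Optimal learner).** A learner is *optimal* if $v(y)\in\arg\max_{v\in\mathcal K}\langle v,y\rangle$ for all $y$, for some compact subset $\mathcal K$ of the unit ball.

**Definition 2 (Evaluator).** An *$(M,R)$-evaluator* is a randomized procedure that receives $Y$, obtains $v(Y)$ and at most $M$ further values of $v$ in $R$ rounds, and outputs $\hat J$. The inputs of each round may depend on $Y$ and on the answers of earlier rounds. The value $v(Y)$ is among the answers of the first round. The evaluator has no other access to the learner.

Let us define

$$\mathcal E(M,R):=\inf_{\hat J}\ \sup_{v,\beta}\ \mathbb E|\hat J-J|,$$

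where the infimum is over $(M,R)$-evaluators. Let $\mathcal E_{\rm opt}(M)$ be the same quantity with $R=1$ and the supremum restricted to optimal learners.

**Example 3 (Resampling).** The bootstrap, train-test splitting, cross-validation, and finite-difference bias estimation all refit the predictor on modified data and rerun the learner. They are one-round evaluators. In a well-specified model, the regression residuals are independent of $Y$ and their law is free of $\beta$, so they count as the evaluator's own randomness.

**Example 4 (Under-correction by the bootstrap).** Let $v(y)=y/|y|$ and $\beta=0$. The reusing bias is $\mathbb E|Y|\asymp\sqrt d$. The parametric bootstrap estimates it by averaging $\langle v(Y+g),g\rangle$ over $g\sim N(0,I)$. By symmetry, this estimate has mean $\frac12\mathbb E|Y+g|=\mathbb E|Y|/\sqrt2$. An error of order $\sqrt d$ remains for every $M$.

## 3 Limits of Bias Reduction

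### 3.1 Arbitrary Learners

**Theorem 5.** *For all $d\ge2$ and $M,R\ge1$,*

$$c\left(\sqrt{d/M}+d^{3/8}\Lambda^{-3R-6}\right)\le\mathcal E(M,R)\le C\left(\sqrt{d/M}+d^{3/8}\right).$$

See Appendix B for the lower bound. The upper bound is Proposition 7.

Let us explain the exponent. The squared norm of the noise fluctuates by about $\sqrt d$, and our learner divides this range into $L$ levels. An uninformed perturbation $w$ moves the input to a noisier level unless $|w|^2\lesssim\sqrt d/L$. Each level can release a copy of the noise masked by variance $L$, since all the copies together then have bounded precision.

To imitate such a copy by a guess, the learner uses a random quantizer with variance of order $L$. This quantizer is insensitive to perturbations with $|w|^2\lesssim L$. The imitation is therefore undetectable when $L\approx d^{1/4}$, and it changes the true performance by about $\sqrt{d/L}=d^{3/8}$.

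An evaluator with several rounds can try to cancel its change of level, or to move along a direction that it has observed. Appendix B adds one layer of protection against each attack for every round.

### 3.2 Optimal Learners

**Theorem 6.** *For all $d\ge2$ and $M\ge1$, we have $\mathcal E_{\rm opt}(M)\le Cd^{1/3}$. If $\Lambda\le d^{1/25}$, then*

$$\mathcal E_{\rm opt}(M)\ge c\,d^{1/3}\Lambda^{-3}.$$

See Appendix C for the lower bound. The upper bound is Proposition 8.

An optimal learner is a subgradient of a convex function. A mask in its output therefore also changes which level wins the maximization, and fixed masks cause fluctuations that are too large. We instead use the best $n$ points of a single Poisson process, with $n$ decreasing as the noise level increases. Their average score is highly concentrated, and the points exposed at noisier levels are among those already used at the current level.

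## 4 Bias Reduction Strategies

### 4.1 Calibration along a Noise Path

Replace $M$ by $\min\{M,\lfloor d^{1/4}\rfloor\}$ and let $\tau=d^{-3/4}/2$. Draw independent $g_1,\dots,g_M\sim N(0,I)$ and set

$$Y_0=Y,\qquad Y_i=Y_{i-1}+\sqrt\tau g_i,\qquad \tilde Y_i=Y_{i-1}-g_i/\sqrt\tau .$$

For $0\le j\le M$, obtain $b_j$ by starting from $b=Y_j$ and applying

$$b\leftarrow b+\langle v(Y_i),\tilde Y_i-b\rangle\,v(Y_i)\qquad(i=j,j-1,\dots,1).$$

**Proposition 7.** *For every learner, the one-round estimator $\hat J=\frac1{M+1}\sum_{j=0}^M\langle v(Y),b_j\rangle$ satisfies $\mathbb E(\hat J-J)^2\le d/(M+1)+Cd^{3/4}$.*

### 4.2 Correction by a Single Rerun

For optimal learners, it suffices to use one draw of a perturbation estimator of the type introduced by Breiman (1992) and Ye (1998).

**Proposition 8.** *Let $\tau=d^{-2/3}/2$ and $g\sim N(0,I)$. For every optimal learner,*

$$\hat J=\langle v(Y),Y\rangle-\tau^{-1/2}\langle v(Y+\sqrt\tau g),g\rangle$$

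*satisfies $\mathbb E|\hat J-J|\le Cd^{1/3}$.*

See Appendix D for both proofs.

## 5 Related Work

Our primary contribution is a pair of lower bounds that apply to every black-box correction with the stated number of rounds. Ito et al. (2018) and Kajino et al. (2022) analyzed particular corrections asymptotically. Gupta et al. (2024) obtained guarantees for weakly coupled optimization problems with many parameters.

Stein's (1981) risk estimate requires weak differentiability. The coupled bootstrap of Oliveira et al. (2021), which builds on Tian (2020), applies to every algorithm but targets its expected risk at an inflated noise level. Our target is the realized performance at the original noise level. Proposition 7 combines their independent pair $(Y_1,\tilde Y_1)$ with the Widrow–Hoff inequality (Cesa-Bianchi et al., 1996). It also uses the fact behind Gaussian sample amplification (Axelrod et al., 2020), that a variance change much smaller than $d^{-1/2}$ is undetectable.

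Gastpar et al. (2024), Luo and Barber (2024), and Talwar (2026) proved impossibility results for evaluation in other models. Feldman et al. (2026a,b) study the probabilities of data-dependent events, with the latter work using sample amplification. Elder (2016) used error-correcting codes to create a direction of large posterior uncertainty. To our knowledge, these works do not give the rates in Theorems 5 and 6.

Our quantizer is the Gumbel process of Maddison et al. (2014), also known as the Poisson functional representation (Li and El Gamal, 2018). Revealing one hidden layer per round follows lower-bound arguments for parallel optimization (Nemirovski, 1994).

## 6 Conclusion and Future Work

For a linear predictor with Gaussian noise, parallel retraining lowers the error exponent from $1/2$ to $3/8$, and to $1/3$ for optimal learners. With polynomially many black-box reruns, the first exponent cannot be improved in $o(\log d/\log\log d)$ rounds, and the second cannot be improved in one round.

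We have not determined the minimax error for evaluators that use more rounds or know the learner's description. Our results also leave open nonlinear predictors and the noise-free random-design setting of Kajino et al. (2022), and they do not address the misspecification bias.

## A Technical Background

Below, $o(1)$ refers to $d\to\infty$, uniformly over the permitted parameters, and "with high probability" means with probability $1-o(1)$. Auxiliary random objects are independent unless stated otherwise.

For a constant learner with $|v|=1$, evaluation amounts to estimating one normal mean. Both minimax errors are therefore at least $c$, and we may assume that any lower bound to be proved exceeds a large constant.

### A.1 Reduction to Hidden Centers

Fix $K\ge2$ and rescale so that $\xi\sim N(0,I/K)$. Write $\xi$ as the mean of $K$ independent standard Gaussian vectors $x_k$, and call one of them $\eta$. Let $\beta$ be uniform on $[-T,T]^d$.

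The centers $o_k:=\beta-(x_k-\xi)$ are independent of $\xi$. We build a random learner as a function of $(y-o_k)_k$ and auxiliary randomness. Given $\beta$, the centers, and that randomness, this is a fixed learner and $Y\sim N(\beta,I/K)$. Hence the average error is a lower bound on the worst-case error. On input $Y+w$, the learner sees $(x_k+w)_k$. We call $w$ a *query*.

Given the $x_k$ and the auxiliary randomness, $Y$ is within total variation distance $\|\xi\|_1/(2T)$ of the uniform law on the cube. By taking $T$ large, we may treat $Y$ as independent of these variables, at an arbitrarily small cost in probability. After conditioning on $Y$ and on the evaluator's randomness, the queries are deterministic functions of earlier answers.

At the end, we reveal all $x_k$ other than $\eta$. An estimate of $J=\langle v(Y),Y\rangle-\langle v(Y),\xi\rangle$ then yields an estimate of $\langle v(Y),\eta\rangle$. Undoing the scaling, we obtain the following.

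**Lemma 9.** *Suppose that, in this reduced experiment, every permitted strategy misses $\langle v(Y),\eta\rangle$ by at least $r$ with probability at least $c$. Then the corresponding minimax error is at least $cr/(2\sqrt K)$.*

### A.2 Poisson Quantizers

A *quantizer of scale $\sigma$* is a Poisson process of points $(q,t)\in\mathbb R^d\times\mathbb R$ with intensity $(2\pi\sigma^2)^{-d/2}e^{-t}\,dq\,dt$. The *score* of a point at $y$ is $t-|y-q|^2/(2\sigma^2)$.

Let $\Gamma_1(y)\ge\Gamma_2(y)\ge\cdots$ be the ordered scores, $q_k(y)$ the corresponding locations, and $g_k(y)=(q_k(y)-y)/\sigma$ their *marks*. A bar with subscript $n$ denotes the average over the first $n$ ranks. At $y+w$, the point that has rank $k$ at $y$ has score

$$\Gamma_k(y)+\langle g_k(y),w\rangle/\sigma-|w|^2/(2\sigma^2).\tag{1}$$

**Lemma 10.**

1. *The function $|y|^2/2+\sigma^2\bar\Gamma_n(y)$ is a maximum of affine functions, one for each set of $n$ points. Away from ties, $\nabla(\sigma\bar\Gamma_n)=\bar g_n$.*
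2. *At a fixed $y$, the marks are independent standard Gaussians, independent of the scores. The variables $e^{-\Gamma_k}$ are the arrival times of a unit-rate Poisson process, and $e_k:=k(\Gamma_k-\Gamma_{k+1})$ are independent unit exponentials.*
3. *Fix $y$ and let $d$ be large. Outside an event of probability $e^{-cd^{1/3}}$, the following holds for all $w$, $\delta\le1$, and $n\le n'\le d^{1/4}$. If*
$$|\langle g_k,w\rangle|\le\delta\sigma\sqrt{1+(\log k)/\Lambda}\ \text{ for all }k,\qquad \Gamma_n-\Gamma_{n'+1}>4\delta,$$
*then the best $n$ points at $y+w$ are among the best $n'$ points at $y$.*

*Proof.* Part 1 follows by expanding the square.

In the coordinates (mark, score), the intensity is the product of $N(0,I)$ and $e^{-\gamma}d\gamma$. Part 2 then follows from the standard law of ratios of successive arrival times.

For part 3, Chernoff bounds give $\Gamma_k\ge-\frac13\log d$ for $k\le d^{1/4}$ and $\Gamma_k\le-\log(k/2)$ for all $k>d$, outside the stated event. The last term of (1) is common to all points and can be ignored. Scores of rank $k\le d$ change by at most $2\delta$. Scores of rank $k>d$ stay below $-\log(k/2)+\sqrt{1+\log k}<-\frac13\log d-2$. Thus no point of rank above $n'$ overtakes any of the first $n$. ∎

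If $w$ is independent of the marks, a union bound gives

$$|\langle g_k,w\rangle|\le3|w|\sqrt{\Lambda+\log k}\quad\text{for all }k\tag{2}$$

except with probability $Ce^{-2\Lambda}$. Similarly, $|\langle x,w\rangle|\le3|w|\sqrt\Lambda$ except with probability $Ce^{-2\Lambda}$, if $x$ is independent of $w$ and is either standard Gaussian or uniform on a sphere of radius at most $\sqrt{2d}$. These bounds hold for all queries simultaneously with high probability, even for $O(\Lambda)$ quantizers or vectors.

## B Lower Bound for Arbitrary Learners

### B.1 The Term $\sqrt{d/M}$

Take $K=2$, with vectors $x$ and $\eta$. Let $P_1,\dots,P_{10M}$ project onto disjoint blocks of $\lfloor d/(10M)\rfloor$ coordinates, and let $s_j$ be uniform signs. Give each cell of a fine grid a uniform label in $\{1,\dots,10M\}$. If $x+w$ has label $j$, the learner returns $s_jP_j(\eta+w)/|P_j(\eta+w)|$.

As the mesh tends to zero, the transcript converges in total variation to one in which distinct queries receive independent labels. Let $j^\star$ be the label at $w=0$. With probability at least $0.9$, no nonzero query has this label.

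If such queries are instead answered by zero, the transcript is independent of $s_{j^\star}$ and $|P_{j^\star}\eta|$, because the direction of $P_{j^\star}\eta$ is uniform. The target is $s_{j^\star}|P_{j^\star}\eta|$, and its magnitude exceeds $c\sqrt{d/M}$ with probability at least $0.9$. The error thus exceeds $c\sqrt{d/M}$ with probability at least $0.3$, and Lemma 9 applies.

### B.2 The Term $d^{3/8}\Lambda^{-3R-6}$

We may assume that this term is large. This implies $\Lambda\le d^{1/24}$ and $R\le\Lambda$. Take $K=R+2$, with vectors $x_0,\dots,x_R,\eta$, and set

$$\Delta=d^{1/4}\Lambda^2,\quad B=d^{1/4}\Lambda^4,\quad L=10\lceil\sqrt d/B\rceil,\quad\sigma_r=\sqrt B\Lambda^{3r},\quad\sigma=\sigma_{R+1}.$$

**Levels.** Let $U_k$ be uniform on $[0,\Delta]$ and $U$ uniform on $[0,B]$. Define

$$D_k(w)=|x_{k+1}+w|^2-|x_k+w|^2,\qquad \ell(w)=|x_1+w|^2+\sum_{k=1}^{R-1}\Delta\left\lfloor\frac{D_k(w)+U_k}{\Delta}\right\rfloor.$$

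The level of $w$ is $j(w)=\lfloor(\ell(w)-d+U)/B\rfloor$. By telescoping, $\ell(w)$ is within $R\Delta$ of $|x_R+w|^2$.

**Learner.** For each level $-L\le j\le L$, draw a uniform bit $s_j$ and set $Z_j=\eta+\sigma\zeta_j$ with $\zeta_j\sim N(0,I)$. The learner knows $Z_j-x_0$, since $\eta-x_0$ is a difference of centers. Let $p_j=1+(L-j)/\sigma^2\in[1,2]$.

Level $j$ has one quantizer of scale $p_j\sqrt{\sigma^2+1/p_j}$, to which we give index $R+1$. For each $r\le R$, it also has two quantizers of scale $\sigma_r$ and index $r$. Let $q^\circ_j$ and $q^\pm_{j,r}$ be their best locations at $x_0+w$, and put

$$V_j(w)=\sum_{r=1}^R\frac{\sigma}{\sigma_r}(q^+_{j,r}-q^-_{j,r})+\begin{cases}Z_j-x_0,&s_j=1,\\[2pt] \dfrac1{p_j\sigma^2}\displaystyle\sum_{k>j}(Z_k-x_0)-\dfrac{q_j^\circ}{p_j},&s_j=0.\end{cases}$$

A quantizer of index at most $R$ *raises an alarm* if its best score exceeds $2\Lambda$. With $j=j(w)$, the learner returns zero if $|j|>L$ or if a quantizer of level $j$ raises an alarm. Otherwise, it returns $V_j/\max\{|V_j|,3\sigma\sqrt{Rd}\}$.

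**Initial event.** Condition on $x_0$, the norms $|x_1|,\dots,|x_R|$, and the shifts. These determine $j^\star=j(0)$. With probability at least $0.9$, all of the following hold:

- $|j^\star|\le L$, and $|x_k|^2\le2d$ for $1\le k\le R$.
- Every $D_k(0)+U_k$ is more than $120d^{1/4}\sqrt\Lambda$ away from $\Delta\mathbb Z$.
- $\ell(0)-d+U$ is at least $B/\sqrt\Lambda$ above $j^\star B$.

The first item follows from Chebyshev's inequality. The other two fail with probability $O(R\Lambda^{-3/2}+\Lambda^{-1/2})$. We assume all three and omit the subscript $j^\star$.

**Information.** Let $\mathcal G_0$ consist of the conditioned variables and the bits, vectors $Z_j$, and quantizers of all levels $j>j^\star$. Given $\mathcal G_0$,

$$\eta\sim N(m,I/p),\qquad m=\frac1{p\sigma^2}\sum_{j>j^\star}Z_j .$$

Let $g_r^\pm$ and $g^\circ$ be the best marks at $x_0$. Then $V(0)=m-x_0+S_1$, where

$$S_r=S_{R+1}+\sigma\sum_{k=r}^R(g_k^+-g_k^-),\qquad S_{R+1}=\begin{cases}\eta-m+\sigma\zeta,&s=1,\\-\sqrt{\sigma^2+1/p}\;g^\circ,&s=0.\end{cases}$$

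For either value of $s$, the conditional law of $S_{R+1}$ is $N(0,(\sigma^2+1/p)I)$.

For $1\le r\le R+1$, let $\mathcal G_r$ consist of $\mathcal G_0$, the vectors $x_1,\dots,x_{r-1}$ and $S_r$, and the quantizers of level $j^\star$ with index below $r$. These σ-fields increase, and $\mathcal G_{R+1}$ is independent of $s$.

**An ideal experiment.** In round $r$, we answer by the learner's rule with three changes.

1. The terms of $\ell$ with $k\ge r$ keep their values at $w=0$.
2. The answer is zero if $|w|^2>100\sqrt d$ or the resulting level is below $j^\star$.
3. At level $j^\star$, quantizers of index above $r$ keep their locations at $w=0$ and raise no alarm.

These answers are $\mathcal G_{r+1}$-measurable. By induction, the queries of round $r$ are $\mathcal G_r$-measurable. We claim that, with high probability, all ideal answers equal the true answers. The two transcripts then coincide.

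Let $w$ be a query of round $r$. It is independent of the directions of $x_r,\dots,x_R$, so we may assume $|\langle x_k,w\rangle|\le3|w|\sqrt\Lambda$ for $k\ge r$. Using $k=R$, we obtain

$$\ell(w)-\ell(0)\ge|w|^2/2-3B/\Lambda .$$

It follows that $j(w)\ge j^\star$, that $j(w)=j^\star$ implies $|w|^2\le3B$, and that $|w|^2>100\sqrt d$ implies $j(w)>L$. If $|w|^2\le100\sqrt d$, then $|D_k(w)-D_k(0)|\le120d^{1/4}\sqrt\Lambda$ for $k\ge r$. The first two changes therefore have no effect.

It remains to treat $j(w)=j^\star$. With high probability, all $2R+1$ quantizers of this level satisfy $|\Gamma_1(x_0)|\le\Lambda$ and $\Gamma_1(x_0)-\Gamma_2(x_0)\ge\Lambda^{-3/2}$. Let $\omega_r^2I$ be the covariance of $S_r$ given $\mathcal G_0$, and put $t=\sigma\langle S_r,w\rangle/\omega_r^2$.

Given $\mathcal G_r$ and $s$, the variable $\langle g_k^\pm,w\rangle$ for $k\ge r$ is Gaussian with mean $\pm t$ and variance at most $3B$. The variable $\langle g^\circ,w\rangle$ is Gaussian with mean at most $2|t|$ in absolute value and the same variance bound. With high probability, all these variables are within $C\sqrt{B\Lambda}$ of their means. The lower-ranked marks of these quantizers are independent of $\mathcal G_r$ and obey (2). There are two cases.

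- If $|t|\ge4\Lambda\sigma_r$, then by (1), one quantizer of index $r$ has a score of at least $3\Lambda-o(1)$. It raises an alarm, and both answers are zero.
- If $|t|<4\Lambda\sigma_r$, Lemma 10(3) applies to every quantizer of index above $r$, with $n=n'=1$ and $\delta=C\Lambda^{-2}$. Its best point is unchanged, and its best score stays below $2\Lambda$. The answers again agree.

This proves the claim.

**Error.** In the ideal experiment, the evaluator's estimate is independent of $s$. On the other hand, $V(0)$ equals $(1-(1-s)/p)\eta$ plus a centered isotropic Gaussian vector that is independent of $\eta$ given $s$. Also, $\mathbb E|V(0)|^2\le4R\sigma^2d$. With high probability, there is no alarm at $w=0$, the normalizer is $3\sigma\sqrt{Rd}$, and

$$\langle v(Y),\eta\rangle=\left(1-\frac{1-s}{p}+o(1)\right)\frac{\sqrt d}{3\sigma\sqrt R}.$$

The error is thus at least $c\sqrt d/(\sigma\sqrt R)$ with conditional probability $1/2-o(1)$. Since $\sigma=d^{1/8}\Lambda^{3R+5}$, Lemma 9 gives $\mathcal E(M,R)\ge c\sqrt d/(\sigma R)\ge cd^{3/8}\Lambda^{-3R-6}$. ∎

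## C Lower Bound for Optimal Learners

We first prove the bound for $v\in\partial h$, where $h$ is convex and 1-Lipschitz, even when each answer also includes the value of $h$. Appendix C.4 converts this learner into an optimal one.

### C.1 Construction

Take $K=2$, with vectors $x$ and $\eta$. Set

$$\kappa=\lceil\Lambda^4\rceil,\quad L=\lfloor d^{1/6}/\kappa\rfloor,\quad\nu^2=\kappa L,\quad W^2=\sqrt d/L,$$

$$\sigma=\Lambda\nu^2W,\qquad b=\Lambda W/\nu^2,\qquad\mu=\sqrt d/L^2 .$$

Then $L\to\infty$, $\nu^2\asymp d^{1/6}$, $\sigma\asymp\Lambda^3d^{1/3}$, $b\asymp\Lambda^3$, and $\mu\asymp\Lambda^8d^{1/6}$.

For $0\le j\le L$, draw a uniform bit $s_j$ and define

$$\alpha_j=1+\frac jL,\quad n_j=\kappa(2L-j),\quad p_j=1+\frac{n_j}{\nu^2},\quad\epsilon_j=\frac{\alpha_j}{p_j(n_j+1)},$$

$$A_j=\alpha_j-(1-s_j)\epsilon_j,\qquad b_j^2=b^2+(1-s_j)\frac{\alpha_j^2(\nu^2+1/p_j)}{(n_j+1)^2},$$

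$$\sigma_j=\frac{b_j}{(1+s_j)\epsilon_j(1-\nu/\sigma)} .$$

We have $c\nu^{-2}\le\epsilon_j\le\nu^{-2}$, $b_j=(1+o(1))b$, and $\sigma_j\asymp\Lambda W$.

Take one common quantizer of scale $\sigma$ and write $D_n=\bar\Gamma_n+\log n-1$. For each $j$, take a further quantizer of scale $\sigma_j$, with best score $\Gamma^{(j)}$ and best mark $g^{(j)}$. Let $U$ be uniform on $[-20,20]$ and $U_j$ uniform on $[0,\mu/20]$. Define $\rho(z)=(|z|^2-d)/(2\sqrt d)+U$ and

$$F_j(z)=\sqrt d\left[A_j(\rho(z)-\alpha_j)+\frac{\alpha_j^2}2\right]+A_j\nu\sigma D_{n_j+s_j}(z)+b_j\sigma_j\Gamma^{(j)}(z)+U_j .$$

By Lemma 10(1), $F_j$ equals $a_j|z|^2/2$ plus a maximum of affine functions, where

$$a_j=A_j(1-\nu/\sigma)-b_j/\sigma_j=(\alpha_j-2\epsilon_j)(1-\nu/\sigma)>0 .$$

Thus $F_j$ is convex, and its curvature $a_j$ does not depend on $s_j$. Its gradient is

$$\nabla F_j(z)=A_j\bigl(z+\nu\bar g_{n_j+s_j}(z)\bigr)+b_jg^{(j)}(z).\tag{3}$$

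Let $F=\max_jF_j$, $\lambda=4b\sqrt d$, and $\tilde F(z)=\inf_{z'}\{F(z')+\lambda|z-z'|\}$. The function $\tilde F$ is convex and $\lambda$-Lipschitz. It has the same value and gradient as $F$ wherever $F$ is differentiable with $|\nabla F|\le\lambda$. Finally, define

$$h(Y+w)=\max\left\{\frac{\tilde F(\eta+w)}{5\lambda},\ |x+w|-\sqrt d-20\right\}.\tag{4}$$

### C.2 What the Queries Reveal

Since there is one round, the queries are fixed vectors. We include $w=0$ among them. Ties at the queries have probability zero.

Let $\rho_0=\rho(\eta)$. With probability at least $c$, there is an integer $0\le j^\star\le L/2$ with $|\rho_0-\alpha_{j^\star}|\le1/(8L)$. Condition on such a value of $\rho_0$. By Chebyshev's inequality, the conditional law of $\eta$ is within $0.01$ of $N(0,I)$ in total variation. We replace it by $N(0,I)$, defining $U$ by $\rho(\eta)=\rho_0$. Outside an event of probability $0.01$, both $|x|^2$ and $|\eta|^2$ are within $20\sqrt d$ of $d$. The high-probability statements below are made up to these two losses.

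**Concentration of scores.** Lemma 10(2) gives

$$\bar\Gamma_n=\Gamma_{n+1}+\bar e_n,\qquad\bar\Gamma_n-\bar\Gamma_{n+1}=\bar e_n/(n+1).$$

Apply Bernstein's inequality at all points $\eta+w$ and at their radial projections onto the sphere of radius $\sqrt d$. With high probability, for $\nu^2\le n\le3\nu^2$ and all $j$,

$$|D_n|\le C\sqrt\Lambda/\nu,\qquad|D_n-D_{n+1}|\le C\sqrt\Lambda/\nu^3,\qquad|\Gamma^{(j)}|\le3\Lambda .\tag{5}$$

Hence the term $A_j\nu\sigma D_{n_j+s_j}$ is $o(\sqrt d)$. It changes by at most $C\sigma\sqrt\Lambda/L=o(\mu)$ when $j$ changes by one or $s_j$ is flipped. Also, $|b_j\sigma_j\Gamma^{(j)}|\le C\Lambda^7d^{1/6}=o(\mu)$.

**Far queries.** Suppose $|w|^2>1000\sqrt d$. With high probability,

$$0<|\eta+w|^2-d\le2|w|^2,\qquad|x+w|^2-d\ge|w|^2/2 .$$

Let $t=|x+w|-\sqrt d$. Then $t\ge200$, and concavity of the square root gives $|\eta+w|-\sqrt d\le4t$. Using the radial projection in the definition of $\tilde F$, we obtain

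$$\tilde F(\eta+w)\le C\sqrt d+4\lambda t<5\lambda(t-20).$$

The second branch of (4) is active, so the answer depends only on $x$.

**The winning level.** For the remaining queries, (3) and Gaussian concentration give $|\nabla F_j(\eta+w)|\le\lambda$ for every $j$. We may therefore replace $\tilde F$ by $F$. Put $u_j=L(\rho(\eta+w)-\alpha_j)-1/2$. By (5),

$$\left|\frac{F_{j+1}(\eta+w)-F_j(\eta+w)}{\mu}-u_j\right|\le\frac{2|u_j|+1}{\kappa}+\frac1{20}+o(1).$$

The difference $F_{j+1}-F_j$ thus has the sign of $u_j$ whenever $|u_j|\ge1/4$. Moreover, $|\langle\eta,w\rangle|\le3|w|\sqrt\Lambda$ implies

$$\rho(\eta+w)\ge\rho_0+(|w|^2/4-9\Lambda)/\sqrt d .$$

It follows that the maximizing level $j$ satisfies

$$j\ge j^\star,\qquad|w|^2\le C(j-j^\star+1)W^2 .\tag{6}$$

For $j<L$, the second inequality follows from $u_j<1/4$. For $j=L$, it follows from $|w|^2\le1000\sqrt d$ and $j^\star\le L/2$.

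At $w=0$, the maximizer is $j^\star$, the first branch of (4) is positive, and the second is negative. Hence $v(Y)=V/(5\lambda)$, where $V=\nabla F_{j^\star}(\eta)$. From now on, we omit the subscript $j^\star$ from $n,s,p,\alpha,\epsilon,a$.

**The points in use.** Suppose that the winner is $j=j^\star+i$. By (2) and (6), the common quantizer satisfies the mark condition of Lemma 10(3) at $\eta$ with

$$\delta=C\sqrt{i+1}/(\nu^2\sqrt\Lambda).$$

With high probability, each of the relevant blocks of $\kappa$ exponentials $e_k$ sums to at least $\kappa/2$. For $i\ge1$, this gives

$$\Gamma_{n_j+1}(\eta)-\Gamma_{n+1}(\eta)\ge i\kappa/(4\nu^2)>4\delta .$$

Thus $F_j(\eta+w)$ uses only points of the common quantizer that are among the best $n$ at $\eta$.

For $i=0$, the gap after rank $n+s$ is at least $\Lambda^{-1/4}/(3\nu^2)$ with high probability. The best $n+s$ points are therefore unchanged. The best point of the quantizer of level $j^\star$ is also unchanged, since its gap exceeds $\Lambda^{-1/4}$ with high probability and we may take $\delta=C/\sqrt\Lambda$. Consequently,

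$$F_{j^\star}(\eta+w)=F_{j^\star}(\eta)+\langle V,w\rangle+a|w|^2/2 .\tag{7}$$

**A sufficient view.** Let $Z_k=\eta+\nu g_k(\eta)$. Let $\mathcal G$ consist of $x$, $\rho_0$, the pairs $(Z_k,\Gamma_k(\eta))_{k\le n}$, and, for each $j>j^\star$, the variables $s_j,U_j$ and the quantizer of level $j$ translated by $-\eta$.

For $j>j^\star$, let $\hat F_j(w)$ be $F_j(\eta+w)$ with the common quantizer restricted to its best $n$ points at $\eta$. By (1), the vectors $\eta$ and $g_k(\eta)$ enter $\hat F_j$ only through $\rho_0$ and $\langle\eta+\nu g_k(\eta),w\rangle=\langle Z_k,w\rangle$. Hence $\mathcal G$ determines $\hat F_j$. Let $\hat F_{j^\star}$ be the right-hand side of (7).

The function $\max_{j\ge j^\star}\hat F_j$ is a convex minorant of $F(\eta+\cdot)$ that touches it at every query that is not far. It therefore has the same gradient there. All answers are thus determined by the view $(\mathcal G,V,F_{j^\star}(\eta))$.

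### C.3 Indistinguishability

Given $\mathcal G$, we have $\eta\sim N((1-1/p)\bar Z_n,I/p)$. By (3),

$$V=\begin{cases}\alpha\bar Z_{n+1}+b\,g^{(j^\star)},&s=1,\\(\alpha-\epsilon)\bar Z_n+b_{j^\star}g^{(j^\star)},&s=0.\end{cases}$$

In both cases, its conditional law is

$$N\left((\alpha-\epsilon)\bar Z_n,\ \left[b^2+\frac{\alpha^2(\nu^2+1/p)}{(n+1)^2}\right]I\right).$$

Thus $(\mathcal G,V)$ is independent of $s$.

By (5), $F_{j^\star}(\eta)-U_{j^\star}$ is, with high probability, within $o(\mu)$ of

$$\sqrt d(\alpha\rho_0-\alpha^2/2)+\alpha\nu\sigma D_n(\eta),$$

which is $\mathcal G$-measurable. Since $U_{j^\star}$ is independent and uniform on an interval of length $\mu/20$, the two conditional laws of the whole view are within $o(1)$ in total variation.

On the other hand, Chebyshev's inequality and $b\sqrt d=o(\epsilon d)$ give

$$\langle V,\eta\rangle=\bigl(\alpha-(1-s)\epsilon+o(\epsilon)\bigr)d$$

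with high probability. The evaluator therefore misses $\langle v(Y),\eta\rangle$ by at least $c\epsilon d/\lambda\asymp d^{1/3}\Lambda^{-3}$ with conditional probability at least $0.4$. The reduction in Appendix A.1 gives an error of this order for $J$ with probability at least $c$.

### C.4 Conversion to an Optimal Learner

By (4), the convex conjugate $h^*$ is bounded on the unit ball. Add a coordinate whose mean $\beta_0$ is large and known to the evaluator. On the event $\sup_{|v|\le1}|h^*(v)|\le\beta_0$, whose probability tends to one as $\beta_0\to\infty$, define the compact set

$$\mathcal K=\{(v,-t/\beta_0):|v|\le1,\ h^*(v)\le t\le\beta_0\}.$$

Off this event, take any optimal learner.

At an input $(y,y_0)$ with $y_0>0$, put $\tilde y=\beta_0y/y_0$. A maximizer over $\mathcal K$ has $v\in\partial h(\tilde y)$ and $t=\langle v,\tilde y\rangle-h(\tilde y)$. If $y_0\le0$, we choose the maximizer $(y/|y|,-1)$, with $0/|0|:=0$, which is independent of $h$.

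An $(M,1)$-evaluator for this learner can therefore be simulated with $M+1$ parallel queries for values and subgradients of $h$. The simulator draws the additional observation $Y^{(0)}$ itself. The target is $\langle v,\beta\rangle-t$, where $v\in\partial h(\beta_0Y/Y^{(0)})$ and $t$ is known.

As $\beta_0\to\infty$, we have $v\to\nabla h(Y)$ in probability, since subgradients are continuous at points of differentiability. The lower bound of Appendix C.3 therefore carries over. Rescaling $\mathcal K$ by $1/\sqrt2$, and applying the construction with $d-1$ and $M+1$ in place of $d$ and $M$, changes only constants. This proves Theorem 6. ∎

## D Proofs of Upper Bounds

For $|a|\le1/(2\sqrt d)$, the $\chi^2$-divergence of $N(\beta,(1+a)I)$ from $N(\beta,I)$ is $(1-a^2)^{-d/2}-1\le da^2$. Let $\mathbb E_a$ denote expectation when $Y$ has the former law. For any statistic $Q$ of $Y$ and independent randomness, the Cauchy–Schwarz inequality gives

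$$|\mathbb E_aQ-\mathbb E_0Q|\le|a|\sqrt d\,(\mathbb E_0Q^2)^{1/2}.\tag{8}$$

*Proof of Proposition 7.* Let $\zeta_i=\langle v(Y_i),\tilde Y_i-\beta\rangle$. Since $|v|\le1$, an update from $b$ to $b'$ satisfies

$$|b'-\beta|^2\le|b-\beta|^2-\langle v(Y_i),b-\beta\rangle^2+\zeta_i^2 .\tag{9}$$

The vectors $Y_1$ and $\tilde Y_1$ are independent. Hence $\zeta_1$ is conditionally a centered Gaussian with variance at most $1+1/\tau\le3d^{3/4}$. Applying (8) to $Q=\zeta_1^4$ with $a=(i-1)\tau$ gives $\mathbb E\zeta_i^4\le Cd^{3/2}$ for all $i\le M$.

Let $Q_j=|b_j-\beta|^2-\langle v(Y),b_j-\beta\rangle^2$. By (9),

$$0\le Q_j\le|Y_j-\beta|^2+\sum_{i\le j}\zeta_i^2,$$

so $(\mathbb EQ_j^2)^{1/2}\le Cd$.

Let $Q_j'$ be the same statistic computed from the path starting at $Y_1$. Then (9) gives $|b_{j+1}-\beta|^2\le Q_j'+\zeta_1^2$. Applying (8) with $a=\tau$, we obtain

$$\mathbb E|b_{j+1}-\beta|^2\le\mathbb E|b_j-\beta|^2-\mathbb E\langle v(Y),b_j-\beta\rangle^2+Cd^{3/4}.$$

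Sum over $j<M$, and use $\mathbb E|b_0-\beta|^2=d$ and $Q_M\ge0$. This yields

$$\sum_{j=0}^M\mathbb E\langle v(Y),b_j-\beta\rangle^2\le d+CMd^{3/4}.$$

Jensen's inequality completes the proof. ∎

*Proof of Proposition 8.* Let $h(y)=\max_{v\in\mathcal K}\langle v,y\rangle$ and $O_s(\xi)=\langle v(\beta+s\xi),\xi\rangle$. Put $t=\sqrt{1+\tau}$ and $\varepsilon=t-1\asymp\tau$.

The vectors $\xi'=(\xi+\sqrt\tau g)/t$ and $g'=(g-\sqrt\tau\xi)/t$ are independent standard Gaussians, and

$$\hat J-J=O_1(\xi)-\frac{O_t(\xi')}t-\frac{\langle v(\beta+t\xi'),g'\rangle}{t\sqrt\tau}.$$

Therefore,

$$\mathbb E|\hat J-J|\le\mathbb E|O_1(\xi)-O_t(\xi')|+\varepsilon\sqrt d+\tau^{-1/2}.$$

Let $D(\xi)=[h(\beta+\xi)-h(\beta+(1-\varepsilon)\xi)]/\varepsilon$. Convexity gives $O_{1-\varepsilon}\le D\le O_1\le O_t$, and hence

$$\mathbb E|O_1(\xi)-O_t(\xi')|\le2\,\mathbb E[O_t-O_{1-\varepsilon}]+\mathbb E|D(\xi)-D(\xi')| .$$

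Since $\mathbb EO_s=s^{-1}\mathbb E_{s^2-1}\langle v(Y),Y-\beta\rangle$, the first term is at most $C\tau d$ by (8).

The function $D$ is $2/\varepsilon$-Lipschitz, and $\xi$ and $\xi'$ have correlation $1/t$. The Hermite expansion and the inequality $1-t^{-k}\le k(1-1/t)$ give

$$\mathbb E(D(\xi)-D(\xi'))^2\le2(1-1/t)\,\mathbb E|\nabla D|^2\le8/\varepsilon .$$

Combining these bounds, we obtain $\mathbb E|\hat J-J|\le C(\tau d+\tau^{-1/2})\le Cd^{1/3}$. ∎
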